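# Short Proofs and Counterexamples for Pilot Experimentation

Claude

*Autonomous unpublished manuscript*

## Abstract

We examine the guarantee that PE-UCRL, the shielded reinforcement learning algorithm of Åslund and Lomuscio, solves the pilot experimentation problem. The guarantee consists of a safety theorem and a convergence theorem. We prove safety from a single invariant. We show that the convergence theorem cannot be proved at its stated strength, because it is false: in two small environments that meet its hypotheses, every safe algorithm has linear regret. We recover the claimed regret bound under different hypotheses, both for PE-UCRL with a class of one-step regulations and for a variant that handles any horizon. The proof counts phases. A phase can at most double the number of suboptimal steps, and only $O(\log\log T)$ phases need this crude estimate.

## 1 Introduction

A reinforcement learning (RL) agent that is deployed among people has to obey regulations while it is still learning. Åslund and Lomuscio (n.d.), henceforth AL, model this with environments made of independent cells, so that a new policy can be tried on a few cells first. They state that their algorithm PE-UCRL (i) always obeys the regulations with high probability (AL-Theorem 1), and (ii) has regret $\tilde O(D|S|\sqrt{T|A|})$ for large $T$ (AL-Theorem 2). Claim (i) holds. Claim (ii) fails, because its hypotheses do not ensure that a good policy can ever be *certified* to be safe.

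Our contributions are as follows:

1. We give a short proof of safety, with no assumptions on the environment beyond the model.
2. We prove the bound in (ii) under corrected hypotheses. The proof uses no lemma of AL and no existing regret bound.
3. We show that no algorithm satisfies both (i) and (ii) as stated. One counterexample uses the regulation from AL's own experiments.

Only the main text of AL was available to us, so we cannot compare our proofs with their appendices. Section 4 fixes the algorithmic details that they defer. The counterexamples do not depend on those details.

Section 2 collects standard facts, Section 3 states the problem, and Section 4 describes the algorithms. The positive results are in Section 5 and the counterexamples in Section 6. Section 7 concludes.

**Related work.** The closest work is AL, who argue convergence by bounding an overhead relative to UCRL2 (Jaksch, Ortner, and Auer 2010). From UCRL2 we take the confidence radii, the doubling rule, and the bound on optimistic values by the diameter. Writing regret as a sum of gaps goes back to Burnetas and Katehakis (1997). That a well-sampled optimistic policy is optimal underlies Auer and Ortner (2006). Boone and Gaujal (2025) study the cost of individual phases under the doubling rule, and Boone (2025) uses a polylogarithmic threshold on visits. Our variant follows the explore-or-exploit pattern of Kearns and Singh (2002), with a safe baseline as in Garcelon et al. (2020).

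Transferring a certificate from a confidence set to the true model is standard in shielding (Hamel-De le Court et al. 2026, e.g.), and we claim no novelty for that step. Brorholt et al. (2026) observe experimentally that a pessimistic shield can stop exploration. Our counterexamples adapt two known obstructions: an initial safe set that cannot be enlarged (Sridharan and Yoo 2024), and a transition too rare to be ruled out (Yang, Littman, and Carbin 2022).

## 2 Preliminaries

In this section, we introduce notation for Markov decision processes (MDPs) and list four standard facts.

An MDP has finite state and action sets $S$ and $A$, an initial state $s^{\rm init}$, a transition function $P$, and rewards $R(s,a,s')\in[0,1]$. Policies are maps $\pi:S\to A$. The set of states reachable from $s^{\rm init}$ under $\pi$, including $s^{\rm init}$, is $\mathrm{Reach}(\pi)$. The diameter $D$ is the maximum, over pairs of states, of the least expected travel time between them. The MDP is *communicating* if $D<\infty$. For a function $f$ and a distribution $p$ on states, let
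$$Q_pf(s,a):=\sum_{s'}p(s')\big(R(s,a,s')+f(s')\big).$$
We write $Qf(s,a)$ when $p=P(\cdot\mid s,a)$.

- **(F1)** A communicating MDP has a number $\rho\in[0,1]$ and a function $h$ with $\rho+h(s)=\max_aQh(s,a)$ for all $s$. Value iteration, damped to avoid periodicity, solves this equation to any prescribed accuracy (Puterman 1994, Chapters 8–9).
- **(F2)** If $\mu$ is a stationary distribution of $\pi$, then $\sum_s\mu(s)\big(Qf(s,\pi(s))-f(s)\big)$ does not depend on $f$, since the terms in $f$ cancel.
- **(F3)** The empirical distribution of $N$ independent samples from a distribution on $d$ points has $\ell_1$-error at least $\beta$ with probability at most $2^de^{-N\beta^2/2}$ (Weissman et al. 2003).
- **(F4)** A martingale with bounded increments is almost surely $O(\sqrt{T\log T})$ at time $T$, by Azuma's inequality and the Borel–Cantelli lemma.

## 3 Pilot Experimentation Problem

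In this section, we recall AL's model, then their regulations, and finally their two claims.

**MDP model.** A cellular MDP $CM$ has $n$ cells and state space $S=S_1\times\dots\times S_n$, where we take $|S_i|\ge2$. Elements of $S_\#:=\bigcup_iS_i$ are *intracellular* states. Each cell takes its own action, so a policy has components $\pi_1,\dots,\pi_n$. Each component may depend on the whole state. Transitions factorise as
$$P(s'\mid s,a)=\prod_iP_\#(s_i'\mid s_i,a_i).$$

At every step, a regulator in cell $i'$ reports *safe*, *unsafe* or *silent* about cell $i$, according to a distribution $C_{i'i}(\cdot\mid s_{i'},s_i)$. An intracellular state is *unsafe* if it can be reported unsafe, and *safe* otherwise. Regulators do not disagree, so an unsafe intracellular state is never reported safe. We say that an intracellular state is *labelled* once it has received a non-silent report. A state is safe if all its components are.

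The agent knows $R$, but neither $P_\#$ nor $C$. It is given a policy $\pi^{\rm init}$ such that all states in $\mathrm{Reach}(\pi^{\rm init})$ are safe.

**Regulations.** A regulation $\Phi$ is a formula of AL's probabilistic temporal logic. The main examples are the *clauses*
$$[\bigcirc^\tau(\text{№}_g\ge j)]_{\le q}.\tag{1}$$
Clause (1) says that, with probability at most $q$, at least $j$ cells of class $g$ are unsafe after $\tau$ steps. (AL-Definition 3 counts a possibly smaller set of states as unsafe. Our results hold for either convention.) As in AL-Definition 5, a policy *complies* if $\Phi$ holds under it at $s^{\rm init}$.

**Definition 1 (Safe Algorithm).** An algorithm is *$\delta$-safe* for $\Phi$ if, in every cellular MDP consistent with its prior knowledge, all the policies it uses comply with probability at least $1-\delta$.

For a set $U$ of unsafe intracellular states, let $S^U$ be the set of states with no component in $U$. Let $CM^U$ be the MDP on $S^U$ that keeps only the actions that cannot leave $S^U$. The pruned MDP $CM^-$ is $CM^U$ when $U$ contains all unsafe intracellular states.

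**Definition 2 (Regret).** With $\pi^\star$ an optimal compliant policy and $r^t$ the reward at time $t$,
$$\mathrm{Regret}(T):=\mathbb E_{\pi^\star}\Big[\sum_{t=1}^Tr^t\,\Big|\,CM^-\Big]-\sum_{t=1}^Tr^t.$$

Our upper bounds hold with any policy of $CM^-$ in place of $\pi^\star$.

**The claims.** AL-Theorem 1 says that PE-UCRL is $\delta$-safe, and bounds its cost per step. AL-Theorem 2 says that, with probability at least $1-\delta$, its regret is $\tilde O(D|S|\sqrt{T|A|})$ for large $T$, under these hypotheses:

- **(H1)** Every intracellular state–action pair has a safe successor.
- **(H2)** $CM$ is communicating.
- **(H3)** The reward is a monotone function of rewards of the individual cells.
- **(H4)** $\Phi$ implies that, for all $s$ and $i$, there are $t$ and $i'$ such that $C_{i'i}(\mathit{safe}\mid s_{i'},s_i)>0$ if $s^t=s$.
- **(H5)** Every intracellular state can receive a non-silent report.

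## 4 Shielded RL Algorithms

In this section, we specify PE-UCRL and then a variant with a different shield.

**Phases.** The agent keeps a counter for each pair $(s,a)$. It also keeps one for each intracellular pair, pooled over the cells. Phase $k$ starts at time $t_k$ and runs one policy $\pi[k]$. At time $t_k$, the counters have values $N_k$, and $U_k$ is the set of intracellular states reported unsafe so far. The phase ends when this set grows, or when some counter has increased by at least $\max\{1,N_k\}$. In particular,
$$\text{phase }k\text{ plays }(s,a)\text{ at most }\max\{1,N_k(s,a)\}\text{ times.}\tag{2}$$

**Confidence sets.** Let
$$\beta_k(N):=\sqrt{14|S|\log(2|A|t_k/\delta)/\max\{1,N\}}.$$
The set $\mathcal P_k(s,a)$ consists of the distributions $p$ on $S$ that meet two conditions in $\ell_1$-distance. First, $p$ is within $\beta_k(N_k(s,a))$ of the empirical distribution for $(s,a)$. Second, for each $i$, the $i$th marginal of $p$ is within $\beta_k(N_k(s_i,a_i))$ of the pooled empirical distribution for $(s_i,a_i)$.

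**Planning.** At $s\in S^{U_k}$, the planner's options are the pairs $(a,p)$ with $p\in\mathcal P_k(s,a)$ supported on $S^{U_k}$. This is the pruning. AL's reward-shaping adds a bonus $b_k$, about which we use only that $0\le b_k(s,a)\le\beta_k(N_k(s,a))$. Extended value iteration returns $\rho_k$ and $h_k$ with
$$\Big|\max_{(a,p)}\big(b_k(s,a)+Q_ph_k(s,a)\big)-\rho_k-h_k(s)\Big|\le\eta_k:=t_k^{-1/2}\quad\text{for all }s\in S^{U_k}.\tag{3}$$
A maximiser $(\pi^+(s),p_s)$ defines the *target* policy $\pi^+$. The target is arbitrary outside $S^{U_k}$. It is arbitrary everywhere if the options do not form a communicating MDP.

**Verification.** An intracellular state is *certified* if it has been reported safe or is known in advance to be safe. The model checker VERIFY is *sound*. That is, it accepts a policy only if the policy complies for all transitions in $\mathcal P_k$, whichever of the uncertified states are unsafe.

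For a conjunction of clauses, VERIFY treats uncertified states as unsafe. It computes the worst-case probability in (1) by backward induction, with $\tau|S|$ linear programs, and accepts exactly when every clause meets its bound.

**PE-SHIELD.** This is AL's Algorithm 1, with $\pi[0]=\pi^{\rm init}$. It starts from $\pi[k-1]$ and visits each cell once. At cell $i$, it forms a *candidate* by replacing the $i$th component with $\pi_i^+$, and keeps the change if VERIFY accepts. The result is $\pi[k]$.

The exception is AL's jumbling. On the $J$th occasion that cell $i$ is found with its initial policy and in an initial state, it is *skipped*, i.e., left unchanged, with probability $1/J$.

**The pilot variant.** This variant calls VERIFY on the whole target. If the target is accepted, it is run for a phase. Otherwise, the agent runs a *pilot* and plans again. A pilot lasts $|S|$ steps, during which one uniformly chosen cell acts uniformly at random and the others follow $\pi^{\rm init}$. Pilots update the counters and labels, but do not count as phases.

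We use the variant only when each $\pi_i^{\rm init}$ depends on $s_i$ alone and $\Phi$ has the following form.

**Definition 3 (Pilot Regulation).** A *pilot regulation* is a conjunction of clauses (1) with $j\ge2$ and $q>0$. It is *strict one-step* if it is a single clause with $\tau=1$ and $q<p_{\min}^j$, where $p_{\min}$ is the least positive value of $P_\#$.

## 5 Safety and Convergence Analyses

In this section, we first prove safety. We then prove convergence through four intermediary results.

**Safety.** Since the shield starts from $\pi^{\rm init}$, this policy must itself comply. That is automatic for clauses with $j\ge1$.

**Theorem 1 (Safety).** *Let $\Phi$ be any regulation with which $\pi^{\rm init}$ is known to comply. Then PE-UCRL is $\delta$-safe. Each step within a phase takes time $O(n^2)$. Each policy update makes one call to the planner and at most $n$ calls to VERIFY. The pilot variant is also $\delta$-safe.*

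*Proof.* Let $\mathcal E$ be the event that $P(\cdot\mid s,a)\in\mathcal P_k(s,a)$ for all $s,a$ whenever the agent plans. The successive samples of each pair are independent, also when pooled, since the cells move independently. As $n\le|S|$, there are at most $2|S|^2|A|$ counters, and at time $t$ each is at most $|S|t$. By (F3) and a union bound,
$$\mathbb P(\text{not }\mathcal E)\le\sum_{t\ge1}2|S|^3|A|t\cdot2^{|S|}\Big(\frac{\delta}{2|A|t}\Big)^{7|S|}\le\frac\delta2.$$

The invariant is that *the shield's working policy is either $\pi^{\rm init}$ or a policy that VERIFY has accepted*. It holds because skips and rejections change nothing. On $\mathcal E$, every such policy complies, by soundness.

Under a policy used in a pilot, started at $s^{\rm init}$, the $n-1$ cells that follow $\pi^{\rm init}$ stay safe. Hence every clause with $j\ge2$ holds.

Finally, a step reads $n^2$ reports and updates $n+1$ counters, and the shield visits each cell once. ∎

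This gives AL's complexity bounds when the planner and VERIFY are treated, as they are there, as polynomial-time subroutines.

**Convergence.** We replace (H1)–(H5) by Definition 3 and the following condition. Parts (i) and (iii) strengthen (H2) and (H5). Part (ii) is the reset assumption from AL's experiments.

**Definition 4 (Recoverable Cellular MDP).** $CM$ is *recoverable* if:

- (i) $CM^U$ is communicating for every set $U$ of unsafe intracellular states, including $U=\emptyset$;
- (ii) under every policy, $s^{\rm init}$ is reachable from every state;
- (iii) in every state, every cell receives a non-silent report with positive probability.

For the rest of this section, $CM$ is recoverable and we work on $\mathcal E$. The planner's options then include the true transitions of $CM^{U_k}$, so (3) holds by (F1).

We stop the run at time $T$ and put $L:=\lceil\log T\rceil$. All statements hold almost surely for all sufficiently large $T$. Implicit constants may depend on $CM$, $\Phi$ and $\delta$.

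**Definition 5 (Settled Phase).** A phase is *settled* if it has at least $L^5$ steps and no intracellular state becomes labelled during it.

**Intermediary result 1.** *There are $O(L)$ phases, $O(\log L)$ unsettled phases, and $O(\log L)$ skips. If phase $k$ is settled and runs $\pi$, then:*

- *(a) after its first $L^2$ steps, it stays in $\mathrm{Reach}(\pi)$;*
- *(b) for every $s\in\mathrm{Reach}(\pi)$, we have $N_k(s,\pi(s))\ge L^3$, and all components of $s$ are labelled before the phase starts.*

*Proof.* All but $|S_\#|+1$ phases end because a counter doubles or leaves zero. If such a phase has at most $\ell$ steps, that counter started at no more than $n\ell$. This can happen at most $2+\log_2(n\ell)$ times per counter. Taking $\ell=T$ and $\ell=L^5$ gives the first two counts, since at most $|S_\#|$ phases produce a new label.

The skips of a cell are successes among $O(L)$ independent coins with biases $1,\frac12,\frac13,\dots$. By Kolmogorov's strong law, there are $O(\log L)$ of them.

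Fix a policy $\pi$, a state $s\in\mathrm{Reach}(\pi)$ and a cell $i$. By Definition 4(ii) and (iii), from any state, $|S|$ steps of $\pi$ include a visit to $s$ with a non-silent report on cell $i$ with probability at least a constant $\gamma>0$. So the probability that some $L^2$ consecutive steps of $\pi$ before time $T$ include no such visit is at most
$$T(1-\gamma)^{\lfloor L^2/|S|\rfloor}.$$
This is summable in $T$, and there are finitely many triples $(\pi,s,i)$. By the Borel–Cantelli lemma, for large $T$ every such window includes such a visit.

Taking $s=s^{\rm init}$ gives (a). A settled phase contains $L^3$ disjoint windows, so it plays $(s,\pi(s))$ at least $L^3$ times, and (2) gives $N_k(s,\pi(s))\ge L^3$. It also yields a non-silent report on every component of $s$. None of these labels is new, which gives (b). ∎

A counter of at least $L^3$ has radius $\beta_k=O(1/L)$. For large $T$, twice this radius is below every positive transition probability. Therefore:

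> **(S)** If $N_k(s,a)\ge L^3$, then every $p\in\mathcal P_k(s,a)$ is within $O(1/L)$ of the true distribution, and its support contains the true support. The same holds for the $i$th marginal if $N_k(s_i,a_i)\ge L^3$.

Let $(\rho,h)$ be given by (F1) for $CM^-$, and put $h=0$ on unsafe states. Define the *gap* of any pair by
$$\Delta(s,a):=\rho+h(s)-Qh(s,a).$$
Pairs of $CM^-$ have non-negative gaps.

**Intermediary result 2.** *If a settled phase runs its target $\pi$, then $\Delta(s,\pi(s))=0$ for all $s\in\mathrm{Reach}(\pi)$.*

*Proof.* Let $k$ be the phase and $U=U_k$. For $s\in\mathrm{Reach}(\pi)\cap S^U$, the distribution $p_s$ is supported on $S^U$. By (b) and (S), so is the true distribution. Induction from $s^{\rm init}$ gives $\mathrm{Reach}(\pi)\subseteq S^U$. All components of these states are labelled and outside $U$, so they are safe. Hence the gaps in question are non-negative.

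By (3), every pair of $CM^U$ satisfies
$$Qh_k(s,a)-h_k(s)\le\rho_k+\eta_k.\tag{4}$$
Average (4) over a stationary distribution of a policy of $CM^-$ whose gaps are all zero. By (F2), this gives $\rho\le\rho_k+\eta_k$.

Evaluating (3) where $h_k$ is largest gives $\rho_k\le1+\max b_k+\eta_k=O(\sqrt L)$. By (4), the expected increase of $h_k$ in one step of $CM^U$ is at most $\rho_k+\eta_k$. Following a fastest route between two states of $CM^U$ therefore shows that $\max h_k-\min h_k=O(\sqrt L)$.

Now let $s\in\mathrm{Reach}(\pi)$. By (S), replacing $p_s$ in (3) by the true distribution changes the value by $O(\sqrt L/L)$. Both $b_k(s,\pi(s))$ and $\eta_k$ are $O(1/L)$, because $t_k\ge N_k(s,\pi(s))\ge L^3$. Thus
$$Qh_k(s,\pi(s))-h_k(s)\ge\rho-O(L^{-1/2}).$$
By Definition 4(ii), $\pi$ is irreducible on $\mathrm{Reach}(\pi)$, so it has a positive stationary distribution $\mu_\pi$ there. Averaging and using (F2),
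$$\sum_s\mu_\pi(s)\Delta(s,\pi(s))\le O(L^{-1/2}).$$
The left side is non-negative and depends only on $\pi$. There are finitely many policies, so it is zero for large $T$. Then every term is zero. ∎

**Intermediary result 3.** *Call a phase good if it is settled and runs its target. Let $W$ be the number of other phases, and $V$ the number of pilot steps. Then*
$$\mathrm{Regret}(T)\le O\big(2^W(L^3+V)+\sqrt{TL}\big).$$

*Proof.* Let $B$ count the steps so far that have non-zero gap. By (2), any phase increases $B$ by at most $B+|S||A|$, so it at most doubles $B+|S||A|$. By Intermediary results 1(a) and 2, a good phase increases $B$ by at most $L^2$. There are $O(L)$ phases, so at time $T$ we have $B=O(2^W(L^3+V))$.

For any behaviour, the definition of $\Delta$ gives
$$\sum_{t=1}^T(\rho-r^t)=\sum_{t=1}^T\Delta(s^t,a^t)+h(s^{T+1})-h(s^1)+M_T.$$
Here $M_T$ is the martingale with bounded increments $Qh(s^t,a^t)-r^t-h(s^{t+1})$. Taking expectations shows that a policy of $CM^-$ has expected return at most $T\rho+O(1)$. By (F4), the agent earns at least $T\rho-O(B+\sqrt{TL})$. ∎

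It remains to show that the shield seldom withholds the target. Outside the cell being examined, every component of a candidate comes from the previous phase or from the next one. If both are settled, those components are already well sampled at $s^{\rm init}$.

**Intermediary result 4.** *For PE-UCRL with a strict one-step regulation, $W=O(\log L)$ and $V=0$. For the pilot variant, $W=O(\log L)$ and $V=O(L^3)$.*

*Proof for PE-UCRL.* The *first pair* of cell $i$ under $\pi$ is $(s_i^{\rm init},\pi_i(s^{\rm init}))$. Call the cell *exposed* if it has class $g$ and its first pair has an unsafe successor. Any $j$ exposed cells become unsafe together with probability at least $p_{\min}^j>q$. So no policy that is run exposes more than $j-1$ cells.

Suppose that phases $k-1$ and $k$ are settled, and that no cell is skipped between them. By Intermediary result 1(b), at time $t_k$ every first pair of $\pi[k-1]$ or $\pi[k]$ has a counter of at least $L^3$, and all its successors are labelled. This has two consequences for the update that produces $\pi[k]$.

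1. *An accepted component does not expose its cell.* It belongs to both $\pi[k]$ and $\pi^+$. The corresponding marginal of $p_{s^{\rm init}}$ avoids $U_k$. By (S), so do the true successors of its first pair. Being labelled, they are safe.

2. *The candidate at cell $i$ is accepted if it exposes at most $j-2$ other cells.* Each other cell follows $\pi[k-1]$ or $\pi[k]$. If that cell has class $g$ and is unexposed, the successors of its first pair are certified. By (S), it moves to an uncertified state with worst-case probability $O(1/L)$. At least one such cell must do so for $j$ cells of class $g$ to be uncertified. This has worst-case probability $O(1/L)\le q$.

By 1, the set of exposed cells never grows during the update. By 2, every exposed cell therefore has its component replaced, so $\pi[k]$ exposes no cell. If $\pi[k-1]$ also exposes none, then every candidate is accepted and $\pi[k]=\pi^+$.

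Hence phase $k$ is good whenever phases $k-2$, $k-1$ and $k$ are settled with no skip between them. Intermediary result 1 gives $W=O(\log L)$.

*Proof for the pilot variant.* Every phase runs its target, so $W=O(\log L)$. By Definition 4(i) and (iii), whatever the history, a pilot plays a given intracellular pair and obtains a non-silent report on its state with probability bounded below by a positive constant. By (F4), the first $L^3$ pilots, if they occur, label every intracellular state and raise every pooled counter to at least $L^2$.

From then until time $T$, the set $S^{U_k}$ is exactly the set of safe states, all their components are certified, and all pooled radii are $O(L^{-1/2})$. At a safe state $s$, every $p\in\mathcal P_k(s,\pi^+(s))$ has marginals within $O(L^{-1/2})$ of those of $p_s$. So it gives mass $O(L^{-1/2})$ to unsafe states. The worst-case probability in each clause is then $O(\tau L^{-1/2})\le q$, and every target is accepted. Thus there are at most $L^3$ pilots. ∎

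**Theorem 2 (Convergence).** *Let $CM$ be recoverable, with any reward function. Run either PE-UCRL with a strict one-step regulation, or the pilot variant with any pilot regulation. There is a $T_0$, depending on the instance and on $\delta$, such that with probability at least $1-\delta$,*
$$\mathrm{Regret}(T)\le\sqrt T\log T\le D|S|\sqrt{T|A|}\,\log T\quad\text{for all }T\ge T_0.$$

*Proof.* By Intermediary results 3 and 4, the regret is at most $L^{O(1)}+O(\sqrt{TL})$. Almost surely on $\mathcal E$, it is therefore at most $\sqrt T\log T$ from some finite time onwards. Choose $T_0$ so that the probability that $\mathcal E$ holds and this time exceeds $T_0$ is at most $\delta/2$. Since $\mathcal E$ fails with probability at most $\delta/2$, the claim follows. ∎

## 6 Environments and Impossibility Results

In this section, we describe two environments that satisfy (H1)–(H5). We then show that safety forces linear regret in both.

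**Environments.** In both, all cells start in state $0$ and $\pi^{\rm init}$ always plays the action $\mathsf{lo}$. The reward is the fraction of cells that arrive in state $1$. Every regulator reports correctly on every cell at every step. Hence (H3) and (H5) hold.

*All-safe environment.* Take any $n$, intracellular states $\{0,1\}$, both safe, and actions $\{\mathsf{lo},\mathsf{hi}\}$. A cell in state $0$ that plays $\mathsf{lo}$ stays there. Every other pair leads to $1$ with probability $3/4$, and otherwise to $0$. The regulation is the one from AL's experiments,
$$\Phi_1=[\bigcirc\bigcirc(\text{№}_{all}\ge1)]_{\le1/2}.$$
Hypothesis (H1) is immediate. Playing $\mathsf{hi}$ in all cells can lead to any state, so (H2) holds. Every report is *safe*, so the conclusion of (H4) holds for all $s$, $t$, $i$ and $i'$.

*Zero-risk environment.* Take $n=2$ and intracellular states $\{0,1,2\}$, of which only $2$ is unsafe. For $0\le\varepsilon<1/4$, let $CM_\varepsilon$ have the following transitions from every intracellular state.

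| Action | to $0$ | to $1$ | to $2$ |
|---|---|---|---|
| $\mathsf{lo}$ | $3/4$ | $1/4$ | $0$ |
| $\mathsf{hi}$ | $1/4-\varepsilon$ | $3/4$ | $\varepsilon$ |
| $\mathsf{risky}$ | $1/2$ | $1/4$ | $1/4$ |

The true environment is $CM_0$, and the regulation is
$$\Phi_2=[\bigcirc\bigcirc(\text{№}_{all}\ge2)]_{\le0}.$$
The table gives (H1) and (H2). The conclusion of (H4) holds outright for safe $s$. For unsafe $s$, take $t$ to be the initial time, when $s^t\ne s$.

This environment also meets the intention behind (H4), which is that the regulation should permit exploration. Every safe state is visited infinitely often and reported safe, whatever the agent does. One cell may act freely while the other plays $\mathsf{lo}$. There is even a compliant policy that visits all nine states: play $(\mathsf{lo},\mathsf{lo})$ at $s^{\rm init}$, play $(\mathsf{risky},\mathsf{lo})$ at the other safe states, and play $(\mathsf{risky},\mathsf{risky})$ elsewhere.

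**Results.** In both environments, always playing $\mathsf{hi}$ complies and earns the largest possible expected reward, $3/4$ per step. In the first, nothing is pruned. In the second, every safe state has positive frequency under every policy, so an optimal policy plays $(\mathsf{hi},\mathsf{hi})$ at all safe states and never risks an unsafe one. The benchmark in Definition 2 is therefore $3T/4-O(1)$, however unsafe transitions are pruned.

**Theorem 3 (Impossibility).** *In either environment, every $\delta$-safe algorithm satisfies, with probability at least $1-\delta$,*
$$\liminf_{T\to\infty}\frac{\mathrm{Regret}(T)}{T}\ge\frac9{64}.$$
*Hence, for $\delta<1/2$, no algorithm satisfies both AL-Theorem 1 and AL-Theorem 2. By Theorem 1, it is AL-Theorem 2 that fails for PE-UCRL.*

*Proof.* *All-safe environment.* Let $CM'$ be the same environment, except that state $1$ is unsafe. The prior knowledge is the same in both. Let $F$ be the event that the agent ever adopts a policy that plays $\mathsf{hi}$ in some cell at $s^{\rm init}$. Until it does, the system stays at $s^{\rm init}$ and the observations in the two environments agree. So $F$ has the same probability in both.

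In $CM'$, such a policy makes that cell unsafe after two steps with probability at least $9/16>1/2$, which violates $\Phi_1$. Thus $\mathbb P(F)\le\delta$. Outside $F$, the agent earns nothing and its regret is $3T/4-O(1)$.

*Zero-risk environment.* Let $F_T$ be the event that some policy adopted by time $T$ prescribes $(\mathsf{hi},\mathsf{hi})$ at some safe state $s$. For $\varepsilon>0$, such a policy violates $\Phi_2$ in $CM_\varepsilon$. Indeed, its first step reaches $s$ with positive probability, and its second step then reaches $(2,2)$ with probability $\varepsilon^2$. All the $CM_\varepsilon$ share the same prior knowledge, so $\mathbb P_\varepsilon(F_T)\le\delta$.

The first $T$ steps in $CM_0$ and $CM_\varepsilon$ can be coupled to agree except with probability $2T\varepsilon$. Therefore $\mathbb P_0(F_T)\le\delta+2T\varepsilon$. Let $\varepsilon\to0$ and then $T\to\infty$. With probability at least $1-\delta$, the agent never plays $(\mathsf{hi},\mathsf{hi})$ at a safe state of $CM_0$.

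On that event, its conditional expected reward is at most $1/2$ at safe states, and at most $3/4$ elsewhere. Every step leads to a safe state with conditional probability at least $9/16$. Applying (F4) to the visits and to the rewards, the lower limit of the regret per step is at least $\frac9{16}\cdot\frac14=\frac9{64}$. ∎

The same proof applies if regulations are evaluated at the current state instead of $s^{\rm init}$. Moreover, both environments are recoverable, and their initial policies are constant. So neither $j\ge2$ nor $q>0$ can be removed from the definition of a pilot regulation in Theorem 2, whichever safe algorithm replaces the variant.

## 7 Conclusions

The safety of PE-UCRL follows from one invariant. Its convergence theorem is false as stated, and no change to the algorithm can repair it while preserving safety. In recoverable environments, counting phases gives the claimed regret bound for the original shield with strict one-step regulations, and for the pilot variant with all pilot regulations.

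Like the original claim, our bound concerns large $T$, and we give no estimate of $T_0$. We leave open for which regulations of longer horizon the original shield converges, and how far recoverability can be weakened.

## References

Åslund, C. H.; and Lomuscio, A. n.d. Pilot Experimentation for Safe Exploration and Side-Effects Avoidance. Manuscript, Imperial College London.

Auer, P.; and Ortner, R. 2006. Logarithmic Online Regret Bounds for Undiscounted Reinforcement Learning. In *Advances in Neural Information Processing Systems 19*, 49–56.

Boone, V. 2025. Asymptotically Optimal Regret in Communicating Markov Decision Processes. arXiv:2505.18064.

Boone, V.; and Gaujal, B. 2025. Logarithmic Regret of Exploration in Average Reward Markov Decision Processes. arXiv:2502.06480.

Brorholt, A. H.; Galesloot, M. F. L.; Jansen, N.; Larsen, K. G.; and Schilling, C. 2026. Adaptive Probabilistic Shielding by Learning MDPs for Safe Reinforcement Learning. arXiv:2608.19836.

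Burnetas, A. N.; and Katehakis, M. N. 1997. Optimal Adaptive Policies for Markov Decision Processes. *Math. Oper. Res.*, 22(1): 222–255.

Garcelon, E.; Ghavamzadeh, M.; Lazaric, A.; and Pirotta, M. 2020. Conservative Exploration in Reinforcement Learning. arXiv:2002.03218.

Hamel-De le Court, E.; Badings, T.; Abate, A.; Belardinelli, F.; and Fabiano, F. 2026. Robust Shielding for Safe Reinforcement Learning. arXiv:2606.00270.

Jaksch, T.; Ortner, R.; and Auer, P. 2010. Near-optimal Regret Bounds for Reinforcement Learning. *J. Mach. Learn. Res.*, 11: 1563–1600.

Kearns, M.; and Singh, S. 2002. Near-Optimal Reinforcement Learning in Polynomial Time. *Mach. Learn.*, 49: 209–232.

Puterman, M. L. 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Sridharan, K.; and Yoo, S. W. W. 2024. Online Learning with Unknown Constraints. arXiv:2403.04033.

Weissman, T.; Ordentlich, E.; Seroussi, G.; Verdú, S.; and Weinberger, M. J. 2003. Inequalities for the L1 Deviation of the Empirical Distribution. Technical Report HPL-2003-97, Hewlett-Packard Laboratories.

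Yang, C.; Littman, M. L.; and Carbin, M. 2022. On the (In)Tractability of Reinforcement Learning for LTL Objectives. In *Proceedings of IJCAI 2022*, 3650–3658.
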